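# SIMULTANEOUS ESTIMATION OF POISSON MEANS: THE NUMBER OF QUADRATIC LOSSES THAT DESTROY THE STEIN EFFECT

Claude

*Autonomous unpublished manuscript*

## Summary

A vector of $p\ge3$ independent Poisson counts is an inadmissible estimator of its mean under any one positive definite quadratic loss. We ask for the least number of such losses that can be chosen so that no single estimator with values in $R^p$ improves under all of them. This number has exact order $\sqrt p$, and it is two when $p=3$. For normal means it is at least $p/2$. The improved estimators behind the lower bound extend to a class of discrete exponential families. If only nonnegative estimates are allowed, $3\lceil\log_2p\rceil+1$ suitably chosen losses rule out improvement for Poisson means, and so does a finite class of losses spanning a space of dimension at most four.

*AMS subject classification:* 62C15, 62F10.

*Key words and phrases:* Poisson means, incompletely specified loss, admissibility, difference inequality, discrete exponential family, linear complementarity.

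## 1. Introduction

Let $X=(X_1,\dots,X_p)'$, $p\ge3$, have independent Poisson components with positive means $\theta_1,\dots,\theta_p$. Peng [14] showed that $X$ is inadmissible under squared error loss, as Stein [16] had done for normal means. Clevenson and Zidek [5] treated a normalized loss, and Hudson [10] and Hwang [11] treated other discrete exponential families.

Here the loss is

$$L_Q(\theta,a)=(a-\theta)'Q(a-\theta),\tag{1.1}$$

where $Q$ is known only to belong to a class $\mathcal Q$ of symmetric positive definite matrices. Improvement under a whole class of losses was studied by Brown [3] for location parameters and by Shinozaki [15] for normal means. Ghosh and Auer [8] carried the problem to exponential families. They gave sufficient conditions for classes of weighted sums of squared errors, normalized by powers of the $\theta_i$ in the discrete case, and their discrete condition is the less demanding one. Later work includes Matsuda and Strawderman [12], on a structured class of losses for a normal mean matrix, and Stoltenberg and Hjort [17], on a Poisson loss that also penalizes error in the total. These results do not say how much uncertainty about $Q$ the Poisson improvement can withstand.

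Write $R_Q$ for the risk under (1.1). Estimators take values in $R^p$ unless otherwise stated. Call $\mathcal Q$ *blocking* if $\delta=X$ is the only solution of

$$R_Q(\theta,\delta)\le R_Q(\theta,X)\quad\text{for all }\theta\text{ and all }Q\in\mathcal Q.\tag{1.2}$$

If there is another solution $\delta$, then $(\delta+X)/2$ makes every inequality in (1.2) strict. Let $N(p)$ be the least size of a blocking class. Our main result is that, for an absolute constant $C$,

$$\sqrt{p/108}<N(p)\le C\sqrt p\quad(p\ge3),\qquad N(3)=2.\tag{1.3}$$

The corresponding number for normal means is at least $p/2$ (Remark 3). Thus the two families have the same critical dimension under one loss, but behave very differently under several.

Section 2 proves the lower bound. It applies to a class of discrete exponential families, and to every compact $\mathcal Q$ whose linear span has dimension at most $\sqrt{p/108}$.

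Section 3 constructs blocking classes of size $O(\sqrt p)$, and an explicit blocking pair for $p=3$.

Section 4 considers nonnegative estimators. This restriction is harmless under one loss. Under several it changes the answer: $O(\log p)$ losses then rule out improvement.

The improved estimators use the discrete integration by parts identity of [10] and [11]. Their coordinates are selected by a leave-one-out argument of the kind used in geometric optimization (Gärtner and Welzl [7]). The admissibility proofs proceed through the faces of the sample space, as in Brown and Farrell [4], with a matrix-valued version of the method of Blyth [1] on each face.

Throughout, $e_i$ is the $i$th unit vector, $\mathbf 1$ is the vector of ones, $\mathrm{Id}$ is the identity matrix, and $\|\cdot\|$ is the operator norm.

## 2. Estimators in the discrete exponential family

Let $X_1,\dots,X_p$ be independent with probability functions

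$$\pi_i(\theta_i)\,t_i(x)\,\theta_i^{x},\qquad x=0,1,\dots,\quad t_i(x)>0,\quad\theta_i>0.\tag{2.1}$$

Put $v_i(0)=0$ and $v_i(x)=t_i(x-1)/t_i(x)$ for $x\ge1$. The usual unbiased estimator of $\theta$ is $\delta^0=(v_1(X_1),\dots,v_p(X_p))'$. Let $h_i(x)=\sum_{k=1}^x1/v_i(k)$. We assume for each $i$:

(CI) $E_\theta v_i^2(X_i)<\infty$ for all $\theta$;

(CII) $\inf_{x\ge1}v_i(x)>0$, and $h_i(x)\to\infty$ as $x\to\infty$.

These hold for the Poisson family, where $v_i(x)=x$, and for the negative binomial family.

For bounded $\phi$ one has $E_\theta[\theta_i\phi(X)]=E_\theta[v_i(X_i)\phi(X-e_i)]$. Therefore

$$R_Q(\theta,\delta^0+\phi)-R_Q(\theta,\delta^0)=E_\theta\,[\,2D_Q\phi(X)+\phi(X)'Q\phi(X)\,],\tag{2.2}$$

where

$$D_Q\phi(x)=\sum_{i=1}^pv_i(x_i)\,e_i'Q\{\phi(x)-\phi(x-e_i)\}.$$

**THEOREM 1.** *Assume (CI) and (CII), and let $\mathcal Q$ be a compact class of positive definite matrices. Suppose there are disjoint sets $I_1,I_2,I_3\subset\{1,\dots,p\}$ with union $I$, and vectors $b_i\in R^p$ $(i\in I)$, such that for every $Q\in\mathcal Q$*

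$$e_l'Qb_i=0\qquad(i,l\in I,\ i\ne l),\tag{2.3}$$

$$\ell_a(Q):=\sum_{i\in I_a}e_i'Qb_i>0\qquad(a=1,2,3).\tag{2.4}$$

*Then there is a bounded $\phi$ with $R_Q(\theta,\delta^0+\phi)<R_Q(\theta,\delta^0)$ for all $\theta$ and all $Q\in\mathcal Q$.*

**THEOREM 2.** *Let a class $\mathcal Q$ of positive definite matrices span a linear space of dimension $N$. If $p\ge108N^2$, then sets and vectors satisfying (2.3) and (2.4) exist. In particular, $N(p)>\sqrt{p/108}$.*

*Remark 1.* For a single $Q$ and $p\ge3$, take $I_a=\{a\}$ and $b_a=Q^{-1}e_a$. Hence $N(p)\ge2$.

*Remark 2.* The individual terms in (2.4) may have either sign. This freedom is what allows Theorem 2 to hold with no structural assumption on $\mathcal Q$. We make no attempt to optimize the size of the improvement.

**PROOF OF THEOREM 1.** Rescale the $b_i$ so that $1\le\ell_a(Q)\le K$ on $\mathcal Q$ for some $K$. Put

$$L=16K^3,\qquad\lambda=2K/L,\qquad r_0=\max_i\sup_{x\ge1}1/v_i(x),\qquad r_j=r_0L^j.$$

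Then $\lambda<1$ and $\lambda^3L^2=1/2$.

For $i\in I$ and $j\ge0$, let $B_{ij}=\{x\ge1:h_i(x)\le r_j\}$. This is a nonempty finite set, and $\mu_{ij}=\sum_{x\in B_{ij}}1/v_i(x)$ lies in $(r_j-r_0,r_j]$. Thus $\mu_{i,j+1}-\mu_{ij}\ge Lr_j/2$. Define

$$\omega_{ij}(x)=\begin{cases}1,&x\in B_{ij},\\-\mu_{ij}/(\mu_{i,j+1}-\mu_{ij}),&x\in B_{i,j+1}\setminus B_{ij},\\0,&\text{otherwise},\end{cases}\qquad\Omega_{ij}(x)=\sum_{k=1}^x\frac{\omega_{ij}(k)}{v_i(k)}.$$

The negative value of $\omega_{ij}$ is at least $-2/L$. The function $\Omega_{ij}$ lies between $0$ and $r_j$ and vanishes off $B_{i,j+1}$. For all $x\ge0$,

$$v_i(x)\{\Omega_{ij}(x)-\Omega_{ij}(x-1)\}=\omega_{ij}(x).$$

Let $\alpha_{aj}(x)$ be the indicator that $x_i\in B_{ij}$ for all $i\in I_a$. Put

$$F_{aj}(x)=\prod_{i\in I_a}\omega_{ij}(x_i),\qquad\psi_{aj}(x)=\sum_{i\in I_a}b_i\,\Omega_{ij}(x_i)\prod_{l\in I_a\setminus\{i\}}\omega_{lj}(x_l).$$

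Where $\alpha_{aj}=1$ we have $F_{aj}=1$. Elsewhere $|F_{aj}|\le(2/L)\alpha_{a,j+1}$.

Let $g\ge0$ depend only on the coordinates in $I\setminus I_a$. By (2.3), the term of $g\psi_{aj}$ containing $b_i$ contributes to $D_Q$ only through its difference in $x_i$. Hence

$$D_Q(g\psi_{aj})=g\,\ell_a(Q)F_{aj}\ge g\,(\alpha_{aj}-\lambda\alpha_{a,j+1}).\tag{2.5}$$

Now set $\alpha_j=\alpha_{1j}\alpha_{2j}\alpha_{3j}$ and

$$\Psi_j=\psi_{1j}\,\alpha_{2j}\alpha_{3j}+\lambda\,\alpha_{1,j+1}\,\psi_{2j}\,\alpha_{3j}+\lambda^2\alpha_{1,j+1}\alpha_{2,j+1}\,\psi_{3j}.$$

The three bounds supplied by (2.5) telescope. With $B=\sum_{i\in I}|b_i|$, we obtain

$$D_Q\Psi_j\ge\alpha_j-\lambda^3\alpha_{j+1},\qquad|\Psi_j|\le Br_j\,\alpha_{j+1}.\tag{2.6}$$

The series $\Psi=\sum_{j\ge0}L^{-2j}\Psi_j$ therefore converges uniformly to a bounded function. Since $\lambda^3L^2=1/2$,

$$D_Q\Psi\ge\tfrac12\sum_{j\ge0}L^{-2j}\alpha_j.$$

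Take $\phi=-c\Psi$ with $c>0$. If $x_i=0$ for some $i\in I$, then $\Psi(x)=0$ and the integrand in (2.2) is nonpositive. Otherwise let $k$ be the least index with $\alpha_k(x)=1$. By (2.6), $|\Psi(x)|\le2Br_0L^{1-k}$, so the integrand is at most

$$-cL^{-2k}\{1-4cB^2r_0^2L^2\|Q\|\}.$$

For small $c$ this is negative for every $Q\in\mathcal Q$. The second case has positive probability for every $\theta$. ∎

**PROOF OF THEOREM 2.** Let $\mathcal S$ be the span of $\mathcal Q$. For a set $J$ of indices put

$$Z(J)=\operatorname{span}\{Me_i:M\in\mathcal S,\ i\in J\},$$

so that $\dim Z(J)\le N|J|$. Choose disjoint sets $I_1,I_2,I_3$ of size $6N$ uniformly at random, with union $I$, and let

$$\mathcal T^{(a)}=\{M\in\mathcal S:Me_i\in Z(I\setminus\{i\})\text{ for all }i\in I_a\}.$$

Let $E_a$ be the event that $\mathcal T^{(a)}$ contains a positive definite matrix. We claim that $P(E_a)<1/3$. By symmetry, take $a=1$.

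On $E_1$, select such a matrix $Q$ as a function of $(I_1,I_2,I_3)$. Draw one more index $j$ uniformly from outside $I$. For $i\in I_1\cup\{j\}$ define

$$\mathcal T_i=\{M\in\mathcal S:Me_i\in Z((I\cup\{j\})\setminus\{i\})\}.$$

Call $i$ *essential* if some $M_i$ lies outside $\mathcal T_i$ but in all the other $6N$ subspaces. Such matrices $M_i$ are linearly independent, so at most $N$ indices are essential. The sets $I_1\cup\{j\}$, $I_2$, $I_3$ determine the subspaces, and given these sets, $j$ is uniform on $I_1\cup\{j\}$. Hence

$$P(j\text{ is essential})\le N/(6N+1)<1/6.\tag{2.7}$$

On $E_1$ we have $Q\in\mathcal T_i$ for all $i\in I_1$. If $j$ is not essential, it follows that $Q\in\mathcal T_j$, that is, $Qe_j\in Z(I)$. The columns of $Q$ are independent, so at most $18N^2$ of them lie in $Z(I)$. These include the $18N$ columns indexed by $I$. Therefore

$$P(E_1,\ Qe_j\in Z(I))\le\frac{18N^2-18N}{p-18N}\le\frac{18N^2}{p}\le\frac16.\tag{2.8}$$

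Together, (2.7) and (2.8) prove the claim.

Fix sets for which none of $E_1,E_2,E_3$ occurs. The positive definite members of $\mathcal S$ form a nonempty relatively open convex cone disjoint from $\mathcal T^{(a)}$. So some linear functional $\ell_a$ on $\mathcal S$ vanishes on $\mathcal T^{(a)}$ and is positive on this cone.

The space $\mathcal T^{(a)}$ is the common kernel of the functionals $M\mapsto e_i'Mb$, where $i\in I_a$ and $b\perp Z(I\setminus\{i\})$. Consequently $\ell_a(M)=\sum_{i\in I_a}e_i'Mb_i$ for some $b_i\perp Z(I\setminus\{i\})$. These vectors satisfy (2.3) and (2.4). ∎

*Example 1.* Let $p\ge4$, and penalize the components and the total by

$$\sum_id_i(a_i-\theta_i)^2+d_0\Big\{\sum_i(a_i-\theta_i)\Big\}^2.$$

Theorem 1 applies with $I_a=\{a\}$ and $b_a=e_a-e_4$. Hence one estimator improves for all $(d_0,\dots,d_p)$ in any given compact subset of $[0,\infty)\times(0,\infty)^p$.

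## 3. Admissibility in the Poisson case

From now on the $X_i$ are Poisson.

**THEOREM 3.** *There is an absolute constant $C$ such that, for every $p\ge3$, some class of at most $C\sqrt p$ positive definite matrices is blocking.*

*Remark 3.* For $X\sim N_p(\theta,\mathrm{Id})$, no class $\{Q_1,\dots,Q_N\}$ with $N<p/2$ is blocking. This follows from two standard tools.

First, let the positive definite matrix $B$ minimize $\prod_k\operatorname{tr}(BQ_k)$ subject to $\det B=1$, as in operator scaling (Gurvits [9]). At the minimum,

$$\sum_kQ_k/\operatorname{tr}(BQ_k)=(N/p)B^{-1}.$$

Hence $\operatorname{tr}(BQ_k)>2\lambda_{\max}(BQ_k)$ for all $k$. Second, under this trace condition, integration by parts shows that $X-cBX/(X'BX)$ dominates $X$ for small $c>0$ (cf. Bock [2], Shinozaki [15]).

We need some terminology. For $I\subset\{1,\dots,p\}$, an *$I$-vector* is a vector that is positive on $I$ and zero elsewhere. For a finite class $\mathcal Q$, let $\mathcal C$ be the set of nonzero combinations of its members with nonnegative coefficients. Say that $\mathcal Q$ *covers* $I$ if there are a number $s>|I|-2$, finitely many $I$-vectors $\xi_a$, and symmetric matrices $M_a$ such that

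$$M_a\xi_a=0\quad\text{for every }a,\tag{3.1}$$

$$H(z):=\sum_a(\xi_a'z)^{-s}M_a\in\mathcal C\quad\text{for every nonzero }z\ge0\text{ supported in }I.\tag{3.2}$$

Say that $\mathcal Q$ *weakly covers* $I$ if the same holds with (3.1) replaced by

$$M_a\xi_a\text{ is zero on }I\text{ and nonnegative off }I.\tag{3.3}$$

Both properties persist when $\mathcal Q$ is enlarged.

**LEMMA 1.** *If $\mathcal Q$ covers every $I$ with $|I|\ge3$, then it is blocking. If it weakly covers every such $I$, then $X$ is the only nonnegative estimator satisfying (1.2).*

**PROOF.** Suppose that $\delta=X+\phi$ satisfies (1.2) and $\phi\not\equiv0$. For the second assertion, suppose also that $\delta\ge0$.

Since $E_\theta|\phi|^2<\infty$ for all $\theta$, both $E_\theta\phi$ and $E_\theta\phi\phi'$ are given by everywhere convergent power series. Thus (1.2) gives

$$2\sum_i\theta_i\,e_i'Q\,\frac{\partial}{\partial\theta_i}E_\theta\phi+E_\theta[\phi'Q\phi]\le0\qquad(Q\in\mathcal C),\tag{3.4}$$

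and by continuity this holds for all $\theta\ge0$.

Among the points where $\phi\ne0$, take one whose support $I$ is smallest, and let $n=|I|$. Taking $\theta=0$ in (3.4) excludes $n=0$. Put $\theta_i=e^{y_i}$ for $i\in I$ and $\theta_i=0$ otherwise. For $y\in R^I$ write

$$m(y)=E_\theta\phi,\qquad\nu(y)=E_\theta|\phi|^2>0,\qquad\kappa(y)=\min\{1,\min_{i\in I}e^{y_i}\}.$$

By the minimality of $I$, $\phi(X)=0$ almost surely unless $X_i\ge1$ for all $i\in I$. That event has probability at most $\kappa(y)$. The Cauchy–Schwarz inequality gives

$$|m|^2\le\kappa\,\nu.\tag{3.5}$$

Let $\chi$ be a compactly supported Lipschitz function on $R^I$. Let $A(y)$ be smooth and $\mathcal C$-valued near the support of $\chi$, with

$$\Big(\sum_{i\in I}\frac{\partial A}{\partial y_i}e_i\Big)'m\le0.\tag{3.6}$$

There is $c>0$ such that $Q\ge c\|Q\|\,\mathrm{Id}$ on $\mathcal C$. Taking $Q=A(y)$ in (3.4) and using (3.6), we get

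$$c\|A\|\nu\le-2\sum_{i\in I}\frac{\partial}{\partial y_i}(e_i'Am).$$

Multiply by $\chi^2$ and integrate by parts. The right side becomes at most $4\int|\chi|\,|\nabla\chi|\,\|A\|\,|m|\,dy$. By (3.5) and Cauchy–Schwarz,

$$\int\chi^2\|A\|\,\nu\,dy\le16c^{-2}\int|\nabla\chi|^2\|A\|\,\kappa\,dy.\tag{3.7}$$

*Case $n\le2$.* Take $A$ constant and $\chi=\min\{1,(1-\log|y|/\log R)_+\}$. As $R\to\infty$, the right side of (3.7) tends to zero. The left side stays above its positive integral over the unit ball, which is a contradiction.

*Case $n\ge3$.* Let $R$ be large, put $T=2n\log R$, and take

$$A(y)=H(y+2T\mathbf 1_I),\qquad\chi(y)=\min\{1,(T+\min_iy_i)_+\}\cdot\min\{1,(2-|y|/R)_+\},$$

where $\mathbf 1_I$ is the indicator vector of $I$. With $z=y+2T\mathbf 1_I$,

$$\sum_{i\in I}\frac{\partial A}{\partial y_i}e_i=-s\sum_a(\xi_a'z)^{-s-1}M_a\xi_a.$$

Hence (3.6) holds under (3.1). It also holds under (3.3) when $\delta\ge0$, because for $l\notin I$ we have $X_l=0$ and so $m_l\ge0$.

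By continuity and homogeneity, $\|H(z)\|$ lies between two positive multiples of $|z|^{-s}$. On the support of $\chi$ we have $|z|\ge\max(1,|y|)$. The unit ball contributes at least a positive constant times $T^{-s}$ to the left side of (3.7).

On the right side, the first factor of $\chi$ varies only where $\kappa\le e^{1-T}$, and the second only where $R\le|y|\le2R$. It follows that

$$(\log R)^{-s}=O(R^ne^{-T}+R^{n-2-s})=O(R^{-n}+R^{n-2-s}).$$

This is impossible, since $s>n-2$. ∎

Call a vector *mixed on $I$* if it has both a positive and a negative entry on $I$.

**LEMMA 2.** *Let $G$ be positive definite, and let $\mathcal U$ be a finite set of vectors mixed on $I$. Let $\xi$ be an $I$-vector with $u'\xi\ne0$ for all $u\in\mathcal U$, and let $w\in\operatorname{span}\mathcal U$. If $G\xi=w$, then there are $M_a,\xi_a$ satisfying (3.1) for which, with $s=p$, $H(z)$ is a positive multiple of*

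$$G+\sum_{u\in\mathcal U}c_u(z)\,uu',\tag{3.8}$$

*where the $c_u$ are nonnegative and bounded. If $G\xi-w$ is only zero on $I$ and nonnegative off $I$, the same holds with (3.3) in place of (3.1).*

**PROOF.** Write $w=\sum_u\beta_u(u'\xi)u$. Take $\xi_0=\xi$ and $M_0=G-\sum_u\beta_uuu'$, so that $M_0\xi_0=G\xi-w$. Each $u$ is mixed, so it is orthogonal to some $I$-vector $\xi_u$. Take $M_u=\Lambda uu'$.

Then (3.8) holds with $c_u(z)=\Lambda(\xi'z/\xi_u'z)^p-\beta_u$. The ratios $\xi'z/\xi_u'z$ are bounded above and away from zero, so a large $\Lambda$ suffices. ∎

**PROOF OF THEOREM 3.** We cover small and large sets by different classes.

*Step 1: small sets.* Let $n\ge4\log p$ be an integer. We find at most $9n+1$ matrices covering every $I$ with $3\le|I|\le n$.

Define matrices $G_0,\dots,G_n$ and vectors $\zeta_0,\dots,\zeta_{n-1}$ by

$$(G_j)_{il}=\int_0^1\frac{\tau^j\,d\tau}{(i+\tau)(l+\tau)},\qquad(\zeta_j)_l=\int_0^1\frac{\tau^j\,d\tau}{l+\tau}.$$

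Each $G_j$ is the Gram matrix of linearly independent functions, so it is positive definite. Let $Z$ be the span of the $\zeta_j$. Choose $z_1,\dots,z_{4n}\in Z$, with all entries in $(-1,1)$, such that any $n$ of them span $Z$.

Next choose $\sigma_1,\dots,\sigma_{4n}\in\{-1,1\}^p$ such that any two coordinates have opposite signs in at least $n$ of them. Such vectors exist: by Hoeffding's inequality, independent fair signs fail with probability at most $\binom p2e^{-n/2}<1$.

Our class consists of $G_0,\dots,G_n$ and the matrices

$$uu'+\varepsilon G_0,\qquad u\in\{\sigma_k,\ \sigma_k+z_k:1\le k\le4n\}.\tag{3.9}$$

Fix $I$, and let $\mathcal U$ consist of the vectors $u$ in (3.9) that are mixed on $I$. It contains both $\sigma_k$ and $\sigma_k+z_k$ for at least $n$ values of $k$. Hence its span contains $Z$. Write

$$q(\tau)=\prod_{i\in I}(i+\tau)=\sum_jq_j\tau^j,\qquad G=\sum_jq_jG_j.$$

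Here $q_j\ge0$ and $q_0\ge1$. For $i\in I$, the function $q(\tau)/(i+\tau)$ is a polynomial of degree less than $n$, so $Ge_i\in Z$. Thus Lemma 2 applies to a generic $I$-vector $\xi$, with $w=G\xi$.

The matrix (3.8) equals

$$\Big(G-\varepsilon\sum_uc_uG_0\Big)+\sum_uc_u\,(uu'+\varepsilon G_0),$$

which belongs to $\mathcal C$ once $\varepsilon\sum_uc_u\le1$. There are finitely many sets $I$, so one $\varepsilon>0$ serves for all.

*Step 2: large sets.* Let $p$ be large and $n=\lceil\sqrt p\rceil$. We find $O(\sqrt p)$ matrices covering every $I$ with $|I|\ge n$. Put

$$\rho=\lceil n/10\rceil,\qquad h=\lceil(\log_2p)/25\rceil,\qquad g=\lceil p/(h\rho)\rceil.$$

Take $t=101hg=O(\sqrt p)$ independent $\rho\times p$ matrices with independent standard normal entries. Arrange them in $101h$ batches of $g$ matrices each. Since $hg\rho\ge p$, almost surely

$$P_S=\sum_{V\text{ in a batch of }S}V'V$$

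is positive definite for every set $S$ of $h$ batches.

Call $V$ *bad* for a set $J$ of $n$ indices if its columns in $J$ lie in a closed half-space bounded by a hyperplane through the origin. Otherwise those columns generate $R^\rho$ as a convex cone. By Wendel's formula [18] and Hoeffding's inequality, the probability that $V$ is bad for $J$ is

$$2^{-(n-1)}\sum_{j=0}^{\rho-1}\binom{n-1}j\le e^{-0.32(n-1)}.$$

For large $p$ we have $te^{-0.32(n-1)}\le2^{-0.3n}$. The probability that some $J$ has at least $100h$ bad matrices is therefore at most

$$p^n\,(2^{-0.3n})^{100h}\le p^{n-1.2n}<1.$$

Fix matrices for which this does not happen and every $P_S$ is positive definite. Our class consists of

$$\mathrm{Id},\qquad P_S-\eta\,\mathrm{Id}\ \ (\text{all }S),\qquad V'V+\varepsilon\,\mathrm{Id}\ \ (\text{all }V),$$

where $\eta>0$ is small enough for positive definiteness. The number of sets $S$ is

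$$\binom{101h}h\le(101e)^h\le2^{9h}=O(p^{9/25}),$$

so the class has $O(\sqrt p)$ members.

Given $I$, choose $J\subset I$ of size $n$. There is a set $S$ of $h$ batches containing no matrix bad for $J$. For each $V$ in these batches, $-V\mathbf 1_I$ is a nonnegative combination of the columns of $V$ in $J$. Hence $V\xi_V=0$ for some $I$-vector $\xi_V$.

Take $M_V=V'V$ and $s=p$. Write $c_V=(\xi_V'z)^{-p}$ and $c_*=\min_Vc_V$. Then

$$H(z)=c_*(P_S-\eta\,\mathrm{Id})+\sum_V(c_V-c_*)(V'V+\varepsilon\,\mathrm{Id})+\Big\{c_*\eta-\varepsilon\sum_V(c_V-c_*)\Big\}\mathrm{Id}.$$

The ratios $c_V/c_*$ are bounded. For small $\varepsilon$, therefore, $H(z)\in\mathcal C$ for all $z$ and all $I$.

*Step 3.* For large $p$, combine the two classes with $n=\lceil\sqrt p\rceil$. For the finitely many remaining $p$, use Step 1 with $n\ge\max(p,4\log p)$. Lemma 1 shows that the resulting class is blocking. ∎

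*Example 2.* Let $p=3$, write $r_i=a_i-\theta_i$, and let $\bar r$ be the average of the $r_i$. Consider the two losses

$$\sum_{i=1}^3(r_i-\bar r)^2+d\,(r_1+r_2-r_3)^2,\qquad d=1,3.\tag{3.10}$$

Their matrices are $Q_d=P+d\,uu'$, where $P=\mathrm{Id}-\frac13\mathbf 1\mathbf 1'$ and $u=(1,1,-1)'$. Both are positive definite. Take

$$M_1=P,\quad\xi_1=(1,1,1)',\qquad M_2=3uu',\quad\xi_2=(1,1,2)',\qquad s=3/2.$$

Then (3.1) holds, and $H(z)$ is a positive multiple of $Q_d$ with

$$d=3(\xi_1'z/\xi_2'z)^{3/2}\in[3\cdot2^{-3/2},\,3]\subset[1,3].$$

By Lemma 1 the pair (3.10) is blocking. With Remark 1, this gives $N(3)=2$.

For three normal means the same pair is not blocking. The matrix $Q_2^{-1}Q_d$ has eigenvalues $1,1,d/2$, so the trace condition of Remark 3 holds with $B=Q_2^{-1}$ for both losses.

## 4. Nonnegative estimators in the Poisson case

The estimators of Section 2 can take negative values. Under a single loss $L_Q$, projection onto $[0,\infty)^p$ in the metric of $Q$ removes these without increasing the risk. The projection depends on $Q$, however, and the next theorem shows that in general there is no substitute for it under several losses.

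**THEOREM 4.** *For every $p\ge3$ there is a finite class $\mathcal Q$ of positive definite matrices for which $X$ is the only nonnegative estimator satisfying (1.2). The class can be chosen to have either one of the following properties:*

*(a) it has at most $3\lceil\log_2p\rceil+1$ members;*

*(b) it spans a linear space of dimension at most four.*

*Remark 4.* For large $p$, Theorems 1 and 2 apply to both classes. Simultaneous improvement is then possible, but every estimator achieving it takes negative values. We do not prove a matching lower bound in (a). It remains open whether a bounded number of losses can rule out nonnegative improvement in all dimensions.

**PROOF OF THEOREM 4.** We first construct a positive definite $G$ and a plane $Z\subset R^p$ with the following property:

$$\begin{gathered}\text{for every nonempty }I\text{ there are }w\in Z\text{ and an }I\text{-vector }\xi\\\text{such that }G\xi-w\text{ is zero on }I\text{ and positive off }I.\end{gathered}\tag{4.1}$$

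The construction adapts Murty's example [13] in linear complementarity. A symmetric example of this type is due to Fathi [6].

Let $T_\eta$ have $(j,i)$ entry $2$ for $i<j$, $1$ for $i=j$, and $2\eta^{i-j}$ for $i>j$. Given $I$, define backwards

$$x_p=\pm2^{-p},\qquad x_{j-1}=\pm(2^{1-j}-x_j),$$

taking the plus sign exactly when the index being defined lies in $I$. Induction gives $0<|x_j|<2^{1-j}$. Thus $x$ is positive on $I$ and negative off $I$.

Let $x^+$ and $x^-$ be the positive and negative parts of $x$, and put $w^0=T_0x^+-x^-$. Then

$$w^0_j-w^0_{j-1}=x_j+|x_{j-1}|=2^{1-j}.$$

So $w^0$ lies in the plane $Z_0$ spanned by $\mathbf 1$ and $(2^{-j})_{j\le p}$, whatever the set $I$.

For small $\eta$, let $\xi$ be supported in $I$ and satisfy $T_\eta\xi=w^0$ on $I$. As $\eta\to0$, we have $\xi\to x^+$ and $T_\eta\xi-w^0\to x^-$. Put

$$\Delta=\operatorname{diag}(\eta,\dots,\eta^p),\qquad G=\Delta T_\eta,\qquad Z=\Delta Z_0.$$

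The matrix $G$ is symmetric. It is positive definite for small $\eta>0$, because $\Delta^{-1/2}G\Delta^{-1/2}$ has unit diagonal and off-diagonal entries $2\eta^{|i-j|/2}$. One small $\eta$ therefore gives (4.1) for all $I$, with $w=\Delta w^0$.

Now suppose that $\mathcal V$ is a finite set of vectors such that, whenever $|I|\ge3$, the members of $\mathcal V$ mixed on $I$ span a space containing $Z$. We claim that, for small $\varepsilon>0$, the class

$$\mathcal Q=\{G\}\cup\{uu'+\varepsilon G:u\in\mathcal V\}\tag{4.2}$$

weakly covers every such $I$.

Let $\mathcal U$ be the set of members of $\mathcal V$ mixed on $I$. For $w\in\operatorname{span}\mathcal U$, let $\xi(w)$ be supported in $I$ and satisfy $G\xi(w)=w$ on $I$. The sign conditions in (4.1) hold on a nonempty open subset of $\operatorname{span}\mathcal U$. For each $u\in\mathcal U$, the linear function $w\mapsto u'\xi(w)$ is positive at $w=u$, so it is not identically zero. We may therefore choose $w$ in that open subset with $u'\xi(w)\ne0$ for all $u\in\mathcal U$.

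Lemma 2 now applies. The matrix (3.8) belongs to $\mathcal C$ once $\varepsilon\sum_uc_u\le1$, which proves the claim. By Lemma 1, it remains only to choose $\mathcal V$.

For (a), let $z_1,z_2$ be a basis of $Z$ with entries in $(-1,1)$. For $1\le k\le\lceil\log_2p\rceil$, let the $j$th entry of $\sigma_k$ be $1$ or $-1$ according to the $k$th binary digit of $j-1$. Some $\sigma_k$ is mixed on any given $I$ with $|I|\ge3$. Hence the vectors $\sigma_k$, $\sigma_k+z_1$, $\sigma_k+z_2$ form a suitable $\mathcal V$.

For (b), take the vectors $(\eta^j(2^{-j}-\tau))_{j\le p}\in Z$, with two values of $\tau$ from each interval $(2^{-i-1},2^{-i})$, $1\le i<p$. If $i$ is the least element of $I$, the corresponding two vectors are mixed on $I$ and span $Z$. The matrices $uu'$ with $u\in Z$ span a space of dimension three, so (4.2) spans one of dimension at most four. ∎
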